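# Multi-User Dueling Bandits: Nash Fairness Does Not Slow Learning, and Can Speed It Up

Claude

*Autonomous unpublished manuscript*

## Abstract

A system trained on pairwise comparisons must often make one decision for many users who disagree. Ahmed and Ghasemi (2026) model this as a dueling bandit with the Nash Social Welfare (NSW) objective. They prove that regret of order $T^{2/3}$ is unavoidable and interpret this rate as the cost of fairness. We show that fairness is not its cause. Take any class of preference matrices and any scoring function, subject to a mild richness condition. If the utilitarian sum can be learned with regret $O(T^\alpha)$ for some $\alpha\ge1/2$, then NSW can be learned with regret $O(T^\alpha\log T)$. This needs no continuity, transitivity, preference gap or Condorcet winner. The converse is false. For users who follow a link function, as in the Bradley–Terry model, we classify all regular scoring functions. The utilitarian and Nash regret exponents are $(\frac12,\frac12)$, $(\frac23,\frac12)$ or $(\frac23,\frac23)$, so fairness sometimes lowers the regret polynomially. For scores measured against each user's Condorcet winner, we give an efficient algorithm and a matching lower bound. With $K$ arms and any fixed number $D\ge2$ of users, the minimax Nash regret is $\tilde\Theta(\sqrt{KT}+(\gamma^2K)^{1/3}T^{2/3})$, where $\gamma$ is an explicit constant of the scoring function.

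## 1 Introduction

Methods that learn from human preferences usually optimize an average over evaluators, which can leave a minority poorly served. A natural remedy is to maximize the product of the users' utilities, the Nash Social Welfare. A designer considering this change will want to know whether it makes learning slower.

Ahmed and Ghasemi (2026) raised this question for dueling bandits. In their formulation, each of $D$ users scores an arm by how often it beats that user's Condorcet winner. They prove a regret lower bound of $\Omega(T^{2/3}\min(K,D)^{1/3})$ and give two algorithms with $\tilde O(T^{2/3})$ regret under a preference gap. A single user can be served with regret $\tilde O(\sqrt T)$, so fairness appears to be expensive.

However, three things change between these two problems. There are several users, their preferences are converted into numerical scores, and the scores are aggregated fairly. To isolate the effect of fairness, we fix the preference model and the scoring function and compare NSW with the plain sum of utilities. We then determine which property of a model produces the $T^{2/3}$ rate.

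**Contributions.**

- **Comparison Theorem:** In every model satisfying a richness condition, the Nash regret exponent is at most the larger of $1/2$ and the utilitarian exponent (Theorem 4.1). The model of Ahmed and Ghasemi is a special case.
- **Classification:** In link models, Nash regret is $\tilde\Theta(\sqrt T)$ if the scoring function satisfies independence of irrelevant alternatives, and $\tilde\Theta(T^{2/3})$ otherwise. The utilitarian objective needs a strictly stronger condition to reach $\sqrt T$ (Theorem 4.2).
- **Optimal Gap-Free Algorithm:** For scores anchored at the Condorcet winner in a link model, we obtain upper and lower bounds that match in $K$, $T$ and the shape of the score (Theorem 4.3). To our knowledge, these include the first $\sqrt T$ guarantees for the objective of Ahmed and Ghasemi.
- **Hardness Result:** If users are only assumed to be stochastically transitive, no Lipschitz scoring function that ranks arms correctly avoids $T^{2/3}$ (Theorem 4.4). In particular, Borda scores do not.

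## 2 Related Work

**Fairness in Multi-armed Bandits.** With numerical rewards, Hossain et al. (2021) and Jones et al. (2023) obtain $\tilde O(\sqrt T)$ regret for the product of utilities. Zhang et al. (2024) show that the geometric mean is harder when all of a user's rewards can be close to zero. That cannot happen here, since every user has an arm of score one. Sarkar et al. (2026) study the price of fairness across rounds, which is a different objective.

**Learning from Preferences.** The closest work is Ahmed and Ghasemi (2026). We use their protocol and regret. Our lower bounds also build on their idea that an arm can be informative about one user while being bad for the group. Zhong et al. (2024) study Nash, utilitarian and egalitarian welfare for Bradley–Terry users with offline data, where exploration has no cost. Saha et al. (2021) prove a $T^{2/3}$ rate for one user with Borda scores. Our algorithms borrow two devices from Ailon et al. (2014): dueling against the previous choice, and dueling against the average choice of the previous epoch.

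**Partial Monitoring and Social Choice.** The distinction between $\sqrt T$ and $T^{2/3}$ resembles local observability in finite partial monitoring (Bartók et al., 2014). That theory assumes a loss that is linear in the policy, whereas our separation comes from the curvature of NSW. Curvature is known to make estimation errors second order in linear bandits (Rusmevichientong and Tsitsiklis, 2010). Relating minimax rates to a modulus of continuity follows Donoho and Liu (1991). Our independence axiom is a single-user analogue of the cardinal axiom of Kalai and Schmeidler (1977). It leads to the functional equation for linear and exponential utility studied by Pfanzagl (1959).

## 3 Preliminaries

### 3.1 Problem Definition

A preference matrix is a matrix $P\in[0,1]^{K\times K}$ with $P_{ab}+P_{ba}=1$. A *model* consists of a set $\mathcal C$ of preference matrices and a scoring function $s:\mathcal C\to[0,1]^K$ with $\max_a s_a(P)=1$. The learner knows the model and the horizon $T$, but not the users' matrices $P^1,\dots,P^D\in\mathcal C$.

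In round $t$, the learner selects two distributions $\pi_t,\pi_t'$ over arms, called policies. Arms $a_t\sim\pi_t$ and $b_t\sim\pi_t'$ are drawn independently. The learner sees them, together with independent bits $Y_{t,d}\sim\mathrm{Ber}(P^d_{a_tb_t})$ for $d\in[D]$.

User $d$ has utility $u_d(\pi)=\langle\pi,s(P^d)\rangle$. The two welfare functions we compare are

$$\mathrm{NSW}(\pi)=\prod_d u_d(\pi),\qquad \mathrm{UT}(\pi)=\sum_d u_d(\pi).$$

For a welfare function $W$, let $\mathrm{gap}(\pi)=\max W-W(\pi)$. The regret is

$$\tfrac12\,\mathbb E\sum_{t\le T}\big(\mathrm{gap}(\pi_t)+\mathrm{gap}(\pi'_t)\big).$$

We write $R^{\rm N}_T(D)$ and $R^{\rm U}_T(D)$ for its minimax value over $\mathcal C^D$ under NSW and UT, respectively. Throughout, $\ell=2\log(2DKT)$, norms are maximum norms, and a tilde hides powers of $\ell$.

Our richness condition says that a bounded number of users can put any two arms in contention.

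**Assumption 3.1.** There is an integer $n$ such that, for all arms $a\ne b$ and all $x\in[0,1]$, some $Q^1,\dots,Q^n\in\mathcal C$ have total score $m=\sum_i s(Q^i)$ satisfying

$$m_a-m_b=x,\qquad m_c\le m_b-2\quad\text{for all }c\notin\{a,b\}.$$

In the model of Ahmed and Ghasemi, each matrix has a Condorcet winner $a^*$, and $s_a=2P_{aa^*}$. It satisfies Assumption 3.1 with $n=8$, even if a preference gap of $1/8$ is required. To see this, take four users with winner $a$ and four with winner $b$. Each gives the other of these two arms a suitable score in $[\frac12,\frac34]$ and gives the remaining arms zero.

### 3.2 Link Models

In a *link model*, each user has a reward vector in

$$\mathcal R=\{r\in[-B,0]^K:\max_a r_a=0\},$$

and $P_{ab}=F(r_a-r_b)$ for a known link $F$ with $F(x)+F(-x)=1$. The logistic link gives the Bradley–Terry model, and the Gaussian link gives Thurstone's model. We write $s(r)$ for the scores.

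**Assumption 3.2 (Regularity).** For some $L\ge1$:

1. $F(-B)\ge1/L$, and on $[-B,B]$ the derivative $F'$ is $L$-Lipschitz with values in $[1/L,L]$.
2. All scores are at least $1/L$, and $s_a(r)-s_b(r)=h_{ab}(r)(r_a-r_b)$ for $L$-Lipschitz functions $h_{ab}:\mathcal R\to[1/L,L]$.

Since $s_a=1+\min_b(s_a-s_b)$, a regular score is Lipschitz.

A score is *anchored* if $s_a(r)=\varphi(r_a)$, where $\varphi(0)=1$, $\varphi(-B)\ge1/L$, and $\varphi'$ is $L$-Lipschitz with values in $[1/L,L]$. Anchored scores are regular. The score of Ahmed and Ghasemi is the case $\varphi=2F$. Borda scores divided by their maximum are also regular. In both examples $L$ may need to be enlarged.

A regular link model satisfies Assumption 3.1 for every $n\ge4L/B$. Take $n$ copies of a user with $r_a=0$, $r_b=-y$ and all other rewards $-B$, and choose $y\in[0,B/2]$ by continuity.

We allow ties in $r$. For a fixed algorithm and horizon, regret is continuous in the rewards. Requiring unique Condorcet winners would therefore not change the minimax values.

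### 3.3 Independence of Irrelevant Alternatives

If $s_a<s_b<s_c$, the *indifference ratio* of this triple is

$$\frac{s_b-s_a}{s_c-s_a}.$$

It is the weight on $c$ at which a lottery over $a$ and $c$ is as good as $b$. A scoring function satisfies *independence of irrelevant alternatives* (IIA) if every such ratio is determined by $P_{ab}$, $P_{bc}$ and $P_{ac}$.

## 4 The Cost of Fairness in Multi-User Dueling Bandits

This section states the results and explains the main ideas. Complete proofs are in Appendix A.

### 4.1 Comparison Theorem

**Theorem 4.1.** Let $(\mathcal C,s)$ be any model satisfying Assumption 3.1, and let $\alpha\in[\frac12,1]$. If $R^{\rm U}_T(n+1)=O(T^\alpha)$, then for every $D$,

$$R^{\rm N}_T(D)=O(T^\alpha\log T).$$

Choose $A\ge1$ such that $R^{\rm U}_N(n+1)<AN^\alpha$ for all $N\ge1$. Let $H$ be the Hellinger distance between Bernoulli laws:

$$H(p,q)^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2.$$

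The following algorithm attains the bound.

> **Algorithm 1: Relative-Optimism**
>
> 1. Duel every pair $n_0=\lceil96\ell AT^\alpha\rceil$ times. Then restart the round counter and choose any $\pi_0$.
> 2. In each remaining round $t$:
>    - Let $N_{ab}$ be the number of duels so far between $a$ and $b$, and $\hat P^d_{ab}$ the empirical frequencies. Set
>    $$\mathcal C_{t,d}=\{Q\in\mathcal C: H(\hat P^d_{ab},Q_{ab})^2\le\ell/N_{ab}\text{ for all }a\ne b\}.$$
>    - Choose $\pi_t$ and $Q\in\prod_d\mathcal C_{t,d}$ to maximize $\mathrm{NSW}_Q(\pi_t)-\mathrm{NSW}_Q(\pi_{t-1})$ to within $1/T$. If a set is empty, choose any $\pi_t$.
>    - Play $(\pi_t,\pi_{t-1})$.

*Proof Sketch of Theorem 4.1.* We never run the utilitarian algorithm. Its existence forces each score difference $s_a-s_b$ to be Hölder continuous in $P_{ab}$, and to be even less sensitive to the other entries of $P$. Otherwise a utilitarian learner would have to play bad arms too often in order to choose between $a$ and $b$.

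It follows that step 1 determines all scores to accuracy $\eta=O(T^{-\alpha(1-\alpha)})$. Later duels refine the score differences between the policies actually played. NSW also depends on the levels of the scores, which are known only to accuracy $\eta$. Because NSW is curved, this costs $O(\eta^2)$ per round. Finally, $T\eta^2=O(T^\alpha)$, since $(2\alpha-1)(1-\alpha)\ge0$. ∎

### 4.2 Classification of Link Models

Let $e_\beta(x)=(e^{\beta x}-1)/\beta$, with $e_0(x)=x$.

**Theorem 4.2.** Consider a regular link model with $K\ge4$. Its scoring function satisfies IIA if and only if

$$s_a(r)=1+\kappa(r)\,e_\beta(r_a)\tag{1}$$

for a constant $\beta\in\mathbb R$ and a positive Lipschitz function $\kappa$. Moreover, there is a $D_0$ such that, for every fixed $D\ge D_0$, the minimax regrets are as follows.

| Scoring function | $R^{\rm U}_T(D)$ | $R^{\rm N}_T(D)$ |
|---|---|---|
| $s_a=1+\kappa r_a$ with $\kappa$ constant | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(\sqrt T)$ |
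| any other score satisfying IIA | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(\sqrt T)$ |
| any score violating IIA | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(T^{2/3})$ |

The upper bounds hold for every $D$.

All three rows occur for the score $2P_{aa^*}$ of Ahmed and Ghasemi:

- The linear link $F(x)=(1+x)/2$, with $B<1$, is in the first row.
- The Laplace link, with $F(x)=e^x/2$ for $x\le0$, is in the second.
- The Bradley–Terry and Thurstone links are in the third.

For Bradley–Terry users, scoring an arm by its odds $P_{aa^*}/P_{a^*a}=e^{r_a}$ moves the model to the second row.

The second row has a simple explanation. Under IIA, arms that are rarely played can affect only the origin and unit of a user's scores on the other arms. An error $\eta$ in the unit can make a utilitarian learner choose the wrong arm and lose order $\eta$ per round. A Nash learner only shifts its lottery slightly and loses $O(\eta^2)$.

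### 4.3 Linearized-Doubler Algorithm

For an anchored score, we measure the violation of IIA by

$$\gamma(\varphi)=\min_{b_0,b_1\in\mathbb R}\ \max_{x\in[-B,0]}\big|\varphi'(x)-b_0-b_1\varphi(x)\big|.$$

This vanishes exactly when $\varphi=1+\kappa e_\beta$ for constants $\kappa$ and $\beta$.

**Theorem 4.3.** Consider a regular link model with an anchored score, and let $\gamma=\gamma(\varphi)$. There are $c,C>0$, depending only on $L$ and $B$, such that for all $T\ge K\ge4$ and $D\ge2$,

$$c\Big(\sqrt{KT}+(\gamma^2K)^{1/3}T^{2/3}\Big)\le R^{\rm N}_T(D)\le C\Big(D\sqrt{KT\ell}+(D^2\gamma^2K\ell)^{1/3}T^{2/3}\Big).$$

If welfare is the geometric mean of the utilities, the upper bound holds without the factors $D$ and $D^2$.

For Bradley–Terry users with $\varphi=2F$, we have $\varphi'=\varphi-\varphi^2/2$, and the range of $\varphi$ has length $\tanh(B/2)$. Hence $\gamma=\tanh^2(B/2)/16$. In link models, Theorem 4.3 removes two quantities from the bound of Ahmed and Ghasemi: the inverse preference gap and the number of distinct winners.

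The upper bounds in Theorems 4.2 and 4.3 come from one algorithm, which never identifies a Condorcet winner. It uses a rough estimate of the rewards to turn each duel into a numerical observation. Its inputs are an accuracy $\eta$ and bounded slopes $g_a(r)$. For anchored scores, $g_a(r)=\varphi'(r_a)$. Appendix A.2 gives the other cases and the choice of $\eta$.

> **Algorithm 2: Linearized-Doubler**
>
> 1. Duel each arm $a\ne1$ against arm 1 for $\lceil2L^2\ell/\eta^2\rceil$ rounds. For each user, clip the frequency of wins to $[F(-B),F(B)]$ and apply $F^{-1}$ to get $x_a$. With $x_1=0$, set that user's estimate to $r^\circ_a=\max\{x_a-\max_bx_b,\,-B\}$.
> 2. Let $\mu$ be uniform. Run epochs of lengths $1,2,4,\dots$, starting each with no records. In each round:
>    - Let $N_a$ be the number of records for arm $a$, and $\bar X_{d,a}$ their mean for user $d$. Let $U_{d,a}$ be $\bar X_{d,a}+M\sqrt{2\ell/N_a}$ clipped to $[\frac1{2L},2]$, where $M=1+L\sup_r\|g(r)\|$. Set $U_{d,a}=2$ if $N_a=0$.
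>    - Choose $\pi_t$ to maximize the concave function $\sum_d\log\langle\pi,U_d\rangle$, and play $(\pi_t,\mu)$.
>    - If arms $(a,b)$ are drawn, record for arm $a$ and each user $d$, using that user's $r^\circ$,
>    $$X_d=s_a(r^\circ)+g_a(r^\circ)\,\frac{Y_{t,d}-F(r_a^\circ-r_b^\circ)}{F'(r^\circ_a-r^\circ_b)}.$$
> 3. At the end of each epoch, replace $\mu$ by the average of that epoch's policies $\pi_t$.

### 4.4 Hardness Result

Every link model admits a scoring function with $\tilde O(\sqrt T)$ regret. We now show that the usual nonparametric assumptions do not suffice for this.

Let $F$ be the logistic link, and write $p_{ab}=P_{ab}-\frac12$. Let $\mathcal C_{\rm tr}$ consist of the matrices with entries in $[F(-B),F(B)]$ whose arms can be ordered so that $p_{ab}\ge0$ when $a$ precedes $b$, and

$$\max\{p_{ab},p_{bc}\}\le p_{ac}\le p_{ab}+p_{bc}$$

when $a$ precedes $b$ and $b$ precedes $c$. These conditions are strong stochastic transitivity and the stochastic triangle inequality (Yue et al., 2012).

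**Theorem 4.4.** Let $K\ge4$. Let $s$ be any Lipschitz scoring function on $\mathcal C_{\rm tr}$ that is bounded away from zero and, on Bradley–Terry matrices, satisfies $s_a\ge s_b\iff r_a\ge r_b$. Then $R^{\rm N}_T(D)=\Omega(T^{2/3})$ for every sufficiently large fixed $D$.

The theorem covers normalized Borda scores. It also covers the Condorcet score, which equals $2\min_bP_{ab}$ on this class.

**Other Welfare Functions.** Theorem 4.1 does not extend to every fairness criterion. With the linear link and the Condorcet score, utilitarian and Nash regret are $\tilde O(\sqrt T)$. In the same model, the egalitarian objective $\min_du_d$ has regret $\Omega(T^{2/3})$ with three arms and two users (Appendix A.6).

## 5 Conclusion

Replacing the utilitarian objective by NSW does not raise a regret exponent of $1/2$ or more, and it can lower the exponent from $2/3$ to $1/2$. In link models, the $T^{2/3}$ rate for NSW arises exactly when a user's ranking of lotteries over some arms depends on comparisons involving other arms.

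Several questions remain. Theorem 4.1 concerns only the dependence on $T$, and Algorithm 1 need not be computationally efficient. Theorems 4.2 and 4.3 assume a known link and bounded rewards, and we have not determined the optimal dependence on $D$.

## Appendix A: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We repeatedly use

$$\log u\le\log v+\frac{u-v}{v}-\frac{(u-v)^2}{2}\qquad(0<u,v\le1).\tag{2}$$

Let $\pi^*$ maximize NSW, and write $u_d^*=u_d(\pi^*)$. Sum (2) over users with $v=u_d^*$. By optimality, the linear terms have a nonpositive sum. Hence, whenever $\mathrm{NSW}(\pi)>0$,

$$\log\mathrm{NSW}(\pi^*)-\log\mathrm{NSW}(\pi)\ge\tfrac12\sum_d(u_d(\pi)-u_d^*)^2.\tag{3}$$

### A.1 Proofs for Section 4.1

Write $\delta_{ab}(P)=s_a(P)-s_b(P)$.

**Lemma A.1.** Suppose Assumption 3.1 holds and $V>R^{\rm U}_N(n+1)$. If $P,Q\in\mathcal C$ and $a\ne b$ satisfy

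$$H(P_{ab},Q_{ab})^2\le\frac1{24N},\qquad\max_{i,j}H(P_{ij},Q_{ij})^2\le\frac1{24V},$$

then $|\delta_{ab}(P)-\delta_{ab}(Q)|\le8V/N$.

*Proof.* We may assume that $2\xi:=\delta_{ab}(P)-\delta_{ab}(Q)>0$. Note that $\xi\le1$. Apply Assumption 3.1 to $(a,b)$ or $(b,a)$ to obtain $n$ users whose total score satisfies

$$m_a-m_b=-\tfrac12\big(\delta_{ab}(P)+\delta_{ab}(Q)\big),\qquad m_c\le\min\{m_a,m_b\}-2\quad(c\notin\{a,b\}).$$

Add one user with matrix $P$ or $Q$. With $P$, arm $a$ is optimal for UT and $b$ has gap $\xi$. With $Q$, their roles are reversed. In both instances, every other arm has gap at least one.

Take an algorithm with regret at most $V$ at horizon $N$ on both instances. In each, the expected number of duels involving an arm outside $\{a,b\}$ is at most $2V$.

Let $\mathbb P$, $\mathbb Q$ and $\mathbb M$ be the laws of the history when the added user has matrix $P$, $Q$ and $(P+Q)/2$. The last matrix need not lie in $\mathcal C$. For Bernoulli laws $p$ and $q$, bounding KL divergence by $\chi^2$ divergence gives

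$$\mathrm{KL}\Big(p\,\Big\|\,\frac{p+q}2\Big)\le\sum_{y\in\{0,1\}}\frac{(p(y)-q(y))^2}{2(p(y)+q(y))}\le H(p,q)^2.$$

By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb M)$ and $\mathrm{KL}(\mathbb Q\|\mathbb M)$ are each at most $\frac1{24}+\frac2{24}=\frac18$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P,\mathbb Q)\le\frac12$.

Let $Z\in[0,1]$ be the average weight on $a$ among the $2N$ policies played. Adding the two regrets,

$$2V\ge\xi N(1-\mathbb E_{\mathbb P}Z)+\xi N\,\mathbb E_{\mathbb Q}Z\ge\xi N/2.\qquad∎$$

**Proof of Theorem 4.1.** Constants here depend on $K$, $D$ and $A$. Step 1 of Algorithm 1 costs $O(T^\alpha\ell)$, so we consider the remaining rounds.

*Confidence sets.* For the mean $\hat p$ of $k$ independent $\mathrm{Ber}(p)$ samples, Chernoff's bound gives $\Pr(k\,\mathrm{KL}(\hat p\|p)>\ell)\le2e^{-\ell}$. Also $H^2\le\mathrm{KL}$. A union bound over users, pairs and sample sizes shows that, with probability at least $1-1/T$, we have $P^d\in\mathcal C_{t,d}$ for all $t$ and $d$. The complement contributes at most one to the regret, so we work on this event.

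*Accuracy of scores.* Every $Q\in\mathcal C_{t,d}$ satisfies

$$H(P^d_{ij},Q_{ij})^2\le\frac{4\ell}{N_{ij}}\le\frac1{24AT^\alpha}\qquad(i\ne j).$$

Fix $a\ne b$. Apply Lemma A.1 with $N=\lfloor N_{ab}/(96\ell)\rfloor\in[1,T]$ and $V=AN^\alpha$. This gives

$$|\delta_{ab}(Q)-\delta_{ab}(P^d)|\le w_{t,ab}:=8A\,(192\ell/N_{ab})^{1-\alpha}.\tag{4}$$

Set $w_{t,aa}=0$. Since $s_a=1+\min_b\delta_{ab}$ and $N_{ab}\ge n_0$, we also have

$$\|s(Q)-s(P^d)\|\le\eta:=CT^{-\alpha(1-\alpha)}.\tag{5}$$

*Quadratic growth.* Playing the top arm of a uniformly random user shows that $\mathrm{NSW}(\pi^*)\ge D^{-D}$. Put $z=\sum_d(u_d(\pi)-u_d^*)^2\le D$. By (3),

$$\mathrm{gap}(\pi)\ge D^{-D}(1-e^{-z/2})\ge cz.\tag{6}$$

This also holds when $\mathrm{NSW}(\pi)=0$.

*One round.* Let $\Gamma_t=\mathrm{gap}(\pi_t)$. Let $Q=(Q^d)$ be the tuple selected in round $t$, and $P=(P^d)$ the true tuple. The pair $(\pi^*,P)$ was feasible in the maximization, so

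$$\Gamma_t\le\big[\mathrm{NSW}_Q(\pi_t)-\mathrm{NSW}_Q(\pi_{t-1})\big]-\big[\mathrm{NSW}_P(\pi_t)-\mathrm{NSW}_P(\pi_{t-1})\big]+\frac1T.$$

Expand each bracket using

$$\prod_du_d-\prod_du_d'=\sum_d\Big(\prod_{i<d}u_i\prod_{i>d}u_i'\Big)(u_d-u_d').$$

The coefficients in parentheses lie in $[0,1]$. By (5), they differ by at most $D\eta$ between $P$ and $Q$. Moreover,

$$\langle\pi_t-\pi_{t-1},s\rangle=\sum_{a,b}\pi_t(a)\pi_{t-1}(b)\,\delta_{ab}.$$

Write $\bar w_t=\sum_{a,b}\pi_t(a)\pi_{t-1}(b)w_{t,ab}$. Then (4) and (6) give

$$\begin{aligned}\Gamma_t&\le D\bar w_t+D\eta\sum_d|u_d(\pi_t)-u_d(\pi_{t-1})|+1/T\\&\le D\bar w_t+C\eta\big(\sqrt{\Gamma_t}+\sqrt{\Gamma_{t-1}}\big)+1/T\\&\le D\bar w_t+\tfrac14(\Gamma_t+\Gamma_{t-1})+C\eta^2+1/T.\end{aligned}$$

*Summation.* Since $\Gamma_0\le1$, the regret after step 1 is at most $C(1+T\eta^2+\mathbb E\sum_t\bar w_t)$. Given the past, $\bar w_t$ is the expectation of $w_{t,a_tb_t}$. Each duel increases the count of its pair, so

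$$\mathbb E\sum_t\bar w_t\le CK^2\sum_{k=1}^T(\ell/k)^{1-\alpha}=O(\ell T^\alpha).$$

Finally, $1-2\alpha(1-\alpha)\le\alpha$ on $[\frac12,1]$, so $T\eta^2=O(T^\alpha)$. ∎

### A.2 Analysis of Algorithm 2

We say that bounded slopes $g$ have *defect* $\gamma\in[0,L]$ if the following holds. Whenever $r,r^\circ\in\mathcal R$, $\|r-r^\circ\|\le\eta\le1$ and $|z|\le\eta$, there are $x,y$ with $|x|,|y|\le C\eta$ such that, for every arm $a$,

$$s_a(r^\circ)+g_a(r^\circ)(r_a-r_a^\circ-z)=(1+y)s_a(r)+x+O(\gamma\eta+\eta^2).\tag{7}$$

We use three cases. Constants depend only on $L$ and $B$, except in the third case, where they may depend on the score.

1. **Any regular score.** Take $g=0$, $x=y=0$ and $\gamma=1$.

2. **Anchored scores.** Take $g_a(r)=\varphi'(r_a)$. The left side of (7) is $\varphi(r_a)-z\varphi'(r_a)+O(\eta^2)$. Thus the defect is $\gamma(\varphi)$, with $x=-zb_0$ and $y=-zb_1$. The minimizers $b_0,b_1$ are bounded, because $|b_0+b_1\varphi|\le2L$ and the range of $\varphi$ has length at least $B/L$.

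3. **Scores of the form (1).** Take $g_a(r)=\kappa(r)e^{\beta r_a}$. Since $e_\beta'=1+\beta e_\beta$, the left side of (7) is
$$1-z\kappa(r^\circ)+\frac{\kappa(r^\circ)}{\kappa(r)}(1-z\beta)\,(s_a(r)-1)+O(\eta^2).$$
The defect is therefore zero. If $\beta=0$ and $\kappa$ is constant, then $y=0$.

**Lemma A.2.** Let $G(\pi)=\frac1D\sum_d\log u_d(\pi)$, and suppose $g$ has defect $\gamma$. There is a constant $\eta_0>0$ such that, for $\eta\le\eta_0$, the regret of Algorithm 2 for the objective $G$ after step 1 is at most

$$C\big(\sqrt{KT\ell}+T\gamma\eta+T\eta^2\big).$$

If (7) always holds with $y=0$, the same is true with $\log$ replaced by the identity in both $G$ and the algorithm.

*Proof.* By Hoeffding's inequality, each frequency in step 1 has error at most $\eta/(2L)$, except with probability $2e^{-\ell}$. When all these bounds hold, $\|r^\circ-r\|\le\eta$ for every user.

*Surrogate scores.* Condition on the history before an epoch, and assume that step 1 succeeded. Within the epoch, the second arm is always an independent draw from $\mu$. Hence the records for a given user and arm are i.i.d. and bounded in absolute value by $M$. Call their mean $\tilde s_{d,a}$.

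Taylor's theorem gives

$$\frac{F(r_a-r_b)-F(r^\circ_a-r^\circ_b)}{F'(r^\circ_a-r^\circ_b)}=(r_a-r_a^\circ)-(r_b-r_b^\circ)+O(\eta^2).$$

Average over $b\sim\mu$ and apply (7) with $z=\langle\mu,r-r^\circ\rangle$. We obtain

$$\tilde s_{d,a}=(1+y_d)s_a(P^d)+x_d+O(\gamma\eta+\eta^2).$$

For small enough $\eta_0$, these means lie in $[\frac1{2L},2]$. Let $\tilde G$ be the objective $G$ computed from them.

*Transfer to the true scores.* On $[1/L,1]$, the function $u\mapsto\log((1+y_d)u+x_d)-\log u$ has derivative $O(\eta)$. With $\Gamma(\pi)=G(\pi^*)-G(\pi)$, it follows that

$$\Gamma(\pi)\le\tilde G(\pi^*)-\tilde G(\pi)+\frac{C\eta}D\sum_d|u_d(\pi)-u_d^*|+C(\gamma\eta+\eta^2).$$

By (3) and Cauchy–Schwarz, the term containing the sum is at most $C\eta\sqrt{2\Gamma(\pi)}\le\Gamma(\pi)/2+C'\eta^2$. Therefore

$$\Gamma(\pi)\le2\big(\tilde G(\pi^*)-\tilde G(\pi)\big)+C(\gamma\eta+\eta^2).\tag{8}$$

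In the utilitarian variant with $y_d=0$, the difference $\tilde G-G$ is constant up to $O(\gamma\eta+\eta^2)$. Since $\Gamma\ge0$, (8) holds there too.

*Optimism.* Apply Hoeffding's inequality and a union bound over users, arms, epochs and sample sizes. With probability at least $1-1/T$, step 1 succeeds and, in every round,

$$\tilde s_{d,a}\le U_{d,a}\le\tilde s_{d,a}+C\sqrt{\ell/\max\{N_a,1\}}.$$

The failure event contributes $O(1)$ to the regret. On the success event, the choice of $\pi_t$ and the Lipschitz property of $\log$ on $[\frac1{2L},2]$ give

$$\tilde G(\pi^*)-\tilde G(\pi_t)\le C\sum_a\pi_t(a)\sqrt{\ell/\max\{N_a,1\}}.$$

Over an epoch of length $k$, the right side has expected sum at most $C\sqrt{Kk\ell}$. Summing over epochs and using (8) bounds $\mathbb E\sum_t\Gamma(\pi_t)$ as claimed.

*The second policy.* Since $\Gamma$ is convex, the cost of playing $\mu$ throughout an epoch is at most twice the sum of $\Gamma(\pi_t)$ over the previous epoch. The first epoch costs $O(1)$. ∎

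*Tuning.* Step 1 lasts $O(K\ell/\eta^2)$ rounds, each with Nash regret at most one. After it, the NSW gap is at most $D\Gamma$. Choose

$$\eta=\min\Big\{\eta_0,\ (K\ell/T)^{1/4},\ \big(K\ell/(D\gamma T)\big)^{1/3}\Big\},$$

omitting the last entry if $\gamma=0$. This gives

$$R_T^{\rm N}(D)\le C\big(D\sqrt{KT\ell}+(D^2\gamma^2K\ell)^{1/3}T^{2/3}\big).\tag{9}$$

Here we assumed $K\ell\le T$, as (9) is trivial otherwise. The gap in the geometric mean is at most $\Gamma$. Omitting $D$ from the choice of $\eta$ therefore gives the geometric-mean bound in Theorem 4.3.

### A.3 Tools for the Lower Bounds

For a set $S$ of arms, let $o(\pi)$ be the weight that $\pi$ places outside $S$.

**Lemma A.3.** Consider an instance $0$ and alternatives $j\in J$. For a single duel, sum the KL divergences of its feedback under $0$ from its feedback under $j$, over $j\in J$. Suppose this sum is zero for duels within $S$ and at most $\varepsilon^2/\lambda$ for all other duels. Suppose also that, for some $\xi\ge0$ and some function $\chi$ with values in $[0,1]$,

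$$\mathrm{gap}_0\ge\xi\chi+\lambda o-\zeta,\qquad\mathrm{gap}_j\ge\xi(1-\chi)-\zeta\quad(j\in J).$$

Then every algorithm has, on one of these instances, regret at least

$$\tfrac14\min\{\xi T,\ \lambda^2|J|/\varepsilon^2\}-\zeta T.$$

*Proof.* Let $E=\frac12\mathbb E_0\sum_t(o(\pi_t)+o(\pi'_t))$. If $E\ge\lambda|J|/(4\varepsilon^2)$, instance $0$ suffices.

Otherwise, by the chain rule, the KL divergences between the laws of the history sum to at most $2E\varepsilon^2/\lambda\le|J|/2$. By Pinsker's inequality, some $j$ is within total variation distance $1/2$ of instance $0$. The expected averages of $\chi$ under $0$ and $j$ then differ by at most $1/2$. Hence the two regrets sum to at least $\xi T/2-2\zeta T$. ∎

The next lemma identifies the perturbations to which NSW is sensitive at first order.

**Lemma A.4.** Let $S=\{1,2,3\}$. Let $v=v^1,v^2,\dots,v^D\in[\lambda,1]^K$, with $v_1<v_2<v_3$ and $v_3-v_1\ge\lambda$. Define

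$$\rho=\frac{v_2-v_1}{v_3-v_1},\qquad\Lambda(w)=w_2-(1-\rho)w_1-\rho w_3.$$

Suppose that $\Lambda(v^d)=0$ for every $d$, and that

$$\sum_d\frac{v^d_a}{v^d_2}=D\quad(a\in S),\qquad\sum_d\frac{v^d_a}{v^d_2}\le D-\lambda\quad(a\notin S).\tag{10}$$

Give user 1 scores $w\in[\lambda,1]^K$ with $\|w-v\|\le\varepsilon/\lambda$, and give each user $d\ge2$ scores $v^d$. For $\varepsilon\le c$, the NSW gap satisfies

$$\mathrm{gap}(\pi)\ge c\,|\Lambda(w)|\,\chi(\pi)+c\,o(\pi)-C\varepsilon^2.$$

Here $\chi(\pi)=\pi(2)$ if $\Lambda(w)\le0$, and $\chi(\pi)=1-\pi(2)$ otherwise. The constants depend only on $\lambda$ and $D$.

*Proof.* Put $\Phi(\pi)=\sum_d\log\langle\pi,v^d\rangle$, $\Phi_0=\sum_d\log v_2^d$ and $u=\langle\pi,v\rangle$. By (2) and (10),

$$\Phi(\pi)\le\Phi_0-\lambda o(\pi)-\tfrac12(u-v_2)^2.$$

Two policies have $\Phi=\Phi_0$, $u=v_2$ and $o=0$. One is arm 2. The other is the lottery with weights $1-\rho$ and $\rho$ on arms 1 and 3.

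On $S$, we can write $w_a-v_a=x+yv_a+\Lambda(w)\mathbf 1\{a=2\}$, where $x$, $y$ and $\Lambda(w)$ are $O(\varepsilon)$. Therefore

$$\begin{aligned}\log\mathrm{NSW}(\pi)&=\Phi(\pi)+\frac{\langle\pi,w-v\rangle}u+O(\varepsilon^2)\\&=\Phi(\pi)+\frac x{v_2}+y+\frac{\Lambda(w)\pi(2)}{v_2}+O\big(\varepsilon|u-v_2|+\varepsilon\,o(\pi)+\varepsilon^2\big).\end{aligned}$$

Compare $\pi$ with arm 2 if $\Lambda(w)>0$, and with the lottery otherwise. The quadratic term absorbs $C\varepsilon|u-v_2|$ at a cost of $O(\varepsilon^2)$. For small $\varepsilon$, this gives

$$\log\mathrm{NSW}(\pi^*)-\log\mathrm{NSW}(\pi)\ge|\Lambda(w)|\chi(\pi)+\tfrac\lambda2o(\pi)-C\varepsilon^2.$$

Since $\mathrm{NSW}\ge\lambda^D$, the gap is at least $\lambda^D$ times the left side. ∎

**Lemma A.5.** Suppose that $\mathcal C$ contains all matrices of a link model satisfying part 1 of Assumption 3.2. Suppose $s$ is Lipschitz, is at least $1/L$, and satisfies $s_a\ge s_b\iff r_a\ge r_b$ on those matrices. Suppose also that some Lipschitz path $[0,1]\to\mathcal C$ has the following properties:

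- Its entries are bounded away from 0 and 1.
- The entries among three arms are constant along the path.
- These arms have a fixed strict score order along the path, and their indifference ratio differs at its two ends.

Then $R_T^{\rm N}(D)=\Omega(T^{2/3})$ for every sufficiently large fixed $D$.

*Proof.* Label the three arms so that $s_1<s_2<s_3$. Divide $[0,1]$ into steps of length $\varepsilon=1/\lceil T^{1/3}\rceil$. At some two consecutive points, the ratios $\rho_0$ and $\rho_1$ differ by at least $c\varepsilon$. Use the matrices at these points for user 1 in instances $0$ and $1$.

Let $w^0,w^1$ be their scores, and let $v=(w^0+w^1)/2$. Then $\Lambda(w^0)=-\Lambda(w^1)$ and $\Lambda(w^i)=(\rho_i-\rho)(w^i_3-w^i_1)$. Hence $|\Lambda(w^i)|\ge c\varepsilon$.

We now choose the other users. For $(x,y)\in[0,B/3]^2$, let $m$ be the scores of the reward vector $(0,-x,-x-y,-B,\dots,-B)$. Consider the continuous map

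$$(x,y)\mapsto\Big(\frac{m_1-m_2}{m_2},\ \frac{m_2-m_3}{m_2}\Big).$$

Its first coordinate vanishes when $x=0$, and its second vanishes when $y=0$. By compactness, there is a $\sigma>0$ such that:

- the first coordinate is at least $\sigma$ when $x=B/3$;
- the second coordinate is at least $\sigma$ when $y=B/3$;
- $m_a/m_2\le1-\sigma$ throughout the square, for all $a\ge4$.

The Poincaré–Miranda theorem says that a continuous map from a square to the plane has a zero if each coordinate has weakly opposite signs on the corresponding pair of opposite sides. It implies that the image of our map contains $[0,\sigma]^2$.

For $D-1\ge L/\sigma$, we can therefore choose $(x,y)$ so that

$$\frac{m_a}{m_2}=1-\frac{v_a-v_2}{(D-1)v_2}\qquad(a\in S).$$

Give users $2,\dots,D$ these rewards. Then $\Lambda(m)=0$, and the equality in (10) holds. For $a\notin S$, the sum in (10) is at most $L+(D-1)(1-\sigma)\le D-1$.

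The two instances agree on duels within $S$, and every other duel has KL divergence $O(\varepsilon^2)$. Lemmas A.4 and A.3 give regret at least

$$c\min\{\varepsilon T,\varepsilon^{-2}\}-C\varepsilon^2T=\Omega(T^{2/3}).\qquad∎$$

**Lemma A.6.** In a regular link model with $T\ge K\ge4$, both $R^{\rm N}_T(D)$ and $R^{\rm U}_T(D)$ are at least $c\sqrt{KT}$, where $c$ depends only on $L$ and $B$.

*Proof.* This is the standard bandit argument. Give users $2,\dots,D$ zero rewards, so that both gaps equal $1-u_1(\pi)$. In instance $0$, user 1 also has zero rewards. In instance $j$, user 1 has $r_j=0$ and all other rewards $-\varepsilon$.

Let $Z_j$ be the average weight placed on arm $j$. Some $j$ has $\mathbb E_0Z_j\le1/K$. The KL divergence between instances $0$ and $j$ is then at most $C\varepsilon^2T/K$. With $\varepsilon=c\sqrt{K/T}$, Pinsker's inequality gives $\mathbb E_jZ_j\le1/2$. The regret in instance $j$ is thus at least $\varepsilon T/(2L)$. ∎

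### A.4 Proof for Section 4.2

**Proof of Theorem 4.2.**

*Characterization of IIA.* Under (1), each indifference ratio depends only on reward differences within its triple, so IIA holds.

Conversely, assume IIA. The ratio of three arms with rewards $x<y<z$ is then a translation-invariant function $\rho(x,y,z)$. It does not depend on the labels of the arms. Indeed, equal rewards give equal scores, so any one label can be replaced by an unused label with the same reward. As $K\ge4$, such replacements connect all ordered triples.

Define $\psi(y)=\rho(-B,y,0)$. It extends continuously to $[-B,0]$, with $\psi(-B)=0$ and $\psi(0)=1$. Four arms with rewards $-B,x,z,0$ show that $\rho(-B,x,z)=\psi(x)/\psi(z)$. In particular, $\psi$ is strictly increasing. Four arms with rewards $-B,x,y,z$, translated to have maximum zero, then show that

$$\rho(x,y,z)=\frac{\psi(y)-\psi(x)}{\psi(z)-\psi(x)}\qquad(-B\le x<y<z\le0).$$

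By translation invariance, the successive increments of $\psi$ on the grid of spacing $B/2^k$ form a geometric progression. So on this grid, $\psi$ is an affine function of $e_{\beta_k}$ for some $\beta_k$. For $k\ge1$, the identity

$$\psi(-B/2)=\frac1{1+e^{\beta_kB/2}}$$

shows that $\beta_k=\beta$ does not depend on $k$. By continuity, $\psi$ is an affine function of $e_\beta$ on all of $[-B,0]$.

Now apply the ratio formula to a user's worst arm, any intermediate arm and best arm. This gives (1) for some number $\kappa(r)$. When $r_1\ne r_2$, Assumption 3.2 forces

$$\kappa(r)=h_{12}(r)\Big/\int_0^1e^{\beta(\tau r_1+(1-\tau)r_2)}\,d\tau.$$

The right side is positive and Lipschitz on all of $\mathcal R$. Vectors with $r_1\ne r_2$ are dense, so (1) holds everywhere with this $\kappa$.

*Upper bounds.* For NSW, apply (9) in cases 1 and 3 of Appendix A.2. For UT, apply the last statement of Lemma A.2 with the same choice of $\eta$. Use case 3 for the first row of the table and case 1 for the others.

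*Nash lower bounds.* Lemma A.6 gives $\Omega(\sqrt T)$ in all rows. If IIA fails, two vectors $r,r'$ have the same reward differences on a triple but different indifference ratios. Take the segment between them and subtract from each point its largest coordinate. This is a Lipschitz path in $\mathcal R$ to which Lemma A.5 applies.

*Utilitarian lower bounds.* Lemma A.6 again gives $\Omega(\sqrt T)$.

Suppose first that every $\delta_{ab}(r)$ is a function $\psi_{ab}(r_a-r_b)$. Then $\psi_{ab}(0)=0$, and

$$\psi_{ab}(x)+\psi_{bc}(y)=\psi_{ac}(x+y)$$

whenever $|x|,|y|,|x+y|\le B$. Setting $x=0$ or $y=0$ shows that all these functions coincide. The common function is continuous and additive, hence linear. So the score belongs to the first row.

Outside the first row, there are therefore $r,r'$ and $a,b$ with

$$r_a-r_b=r'_a-r'_b,\qquad\tau:=|\delta_{ab}(r)-\delta_{ab}(r')|>0.$$

Join $r$ and $r'$ by the same kind of path, along which $P_{ab}$ is constant. Let $D-1\ge4L/B$ and $V=R^{\rm U}_T(D)+1$. Divide the path into $k=\lceil C\sqrt V\rceil$ steps, so that $H^2\le1/(24V)$ for every entry across each step. Apply Lemma A.1 with $N=T$ to each step and add the results. We get $\tau\le8kV/T$, and hence $V=\Omega(T^{2/3})$. ∎

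### A.5 Proof for Section 4.3

**Proof of Theorem 4.3.** The upper bounds were proved in Appendix A.2, and Lemma A.6 supplies the lower bound $c\sqrt{KT}$. For the remaining term, assume $\gamma>0$. We may take $D=2$, since users with zero rewards do not affect NSW.

Set $\varepsilon=(K/(\gamma T))^{1/3}$, and let $c_1>0$ be a sufficiently small constant. If $\varepsilon>c_1\gamma$, then $\gamma^4\le CK/T$. In that case $(\gamma^2K)^{1/3}T^{2/3}\le C\sqrt{KT}$, and we are done. Assume from now on that $\varepsilon\le c_1\gamma$.

*Choosing three scores.* Let $m_0=\varphi(-B)$ and $\theta=(1-m_0)^2/24$. Since $1-m_0\ge B/L$, the number $\theta$ is bounded below. Define $\psi=\varphi'\circ\varphi^{-1}$ on $[m_0,1]$. Then $\gamma$ is the uniform distance from $\psi$ to the affine functions.

Call a triple $q_1<q_2<q_3$ in $[m_0,1]$ *admissible* if its points are at least $\theta/2$ apart and at least two of them belong to $\{1-\theta,1-2\theta,1-3\theta\}$. Its *deviation* is the distance from $\psi(q_2)$ to the value at $q_2$ of the affine interpolant of $\psi$ at $q_1$ and $q_3$. Let $\tau$ be the supremum of the deviations of admissible triples.

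Subtract from $\psi$ its affine interpolant at $1-\theta$ and $1-2\theta$. The remainder is $O(\tau)$ at $1-3\theta$. Every point of $[m_0,1]$ forms an admissible triple with two of these three points, so the remainder is $O(\tau)$ everywhere. Thus $\gamma\le C\tau$.

Fix an admissible triple with deviation at least $c\gamma$. It satisfies $q_2\ge1-3\theta$.

*User 1.* In instance $0$, set

$$r_i=\max\{\varphi^{-1}(q_i),\,-B+\varepsilon\}\quad(i\in S=\{1,2,3\}),\qquad r_a=0\quad(a\ge4).$$

In instance $j\in J=\{4,\dots,K\}$, lower every reward except $r_j$ by $\varepsilon$. Only duels involving $j$ distinguish instance $j$ from instance $0$. The divergence condition of Lemma A.3 therefore holds.

Let $w^0$ and $w^j$ be the resulting scores. Define $v=(w^0+w^j)/2$ on $S$, which does not depend on $j$, and set $v_a=1$ for $a\ge4$. For $i\in S$,

$$v_i=q_i+O(\varepsilon),\qquad w_i^0-v_i=v_i-w^j_i=\tfrac\varepsilon2\psi(q_i)+O(\varepsilon^2).$$

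It follows that $\Lambda(w^j)=-\Lambda(w^0)$ and

$$|\Lambda(w^0)|\ge c\gamma\varepsilon-C\varepsilon^2\ge c'\gamma\varepsilon.$$

For small $c_1$, we also have $v_1<v_2<v_3$, $v_3-v_1\ge\theta/2$ and $v_2\ge1-4\theta$.

*User 2.* In every instance, give user 2 the scores

$$m_i=\frac{2v_2-v_i}{2v_2-v_1}\quad(i\in S),\qquad m_a=m_0\quad(a\ge4).$$

Note that $m_0(2-m_0)=1-24\theta$. These scores come from a vector in $\mathcal R$, because

$$1=m_1>m_2>m_3\ge\frac{1-8\theta}{2-m_0}\ge m_0.$$

We have $\Lambda(m)=0$, and $v_i/v_2+m_i/m_2=2$ on $S$. For $a\ge4$,

$$\frac{v_a}{v_2}+\frac{m_a}{m_2}\le\frac{1+m_0(2-m_0)}{1-4\theta}\le2-16\theta.$$

Thus (10) holds. By Lemmas A.4 and A.3, and since $|J|\ge K/4$, the regret on some instance is at least

$$c\min\{\gamma\varepsilon T,\ K/\varepsilon^2\}-C\varepsilon^2T\ge c'(\gamma^2K)^{1/3}T^{2/3}.$$

The last step uses $\varepsilon\le c_1\gamma$. ∎

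### A.6 Proofs for Section 4.4

**Proof of Theorem 4.4.** The logistic function is increasing and strictly concave on $[0,\infty)$. Hence $\mathcal C_{\rm tr}$ contains all Bradley–Terry matrices with $r\in\mathcal R$. Those with $-B<r_1<\dots<r_K=0$ satisfy its defining inequalities strictly, and so lie in its interior.

These interior matrices form a connected set. On it, the ratio $\rho=(s_2-s_1)/(s_3-s_1)$ is positive and tends to zero as $r_2\downarrow r_1$. So $\rho$ is not locally constant at some point of this set. Choose a small open box $\mathcal U\subset\mathcal C_{\rm tr}$ around that point, in the coordinates $(P_{ij})_{i<j}$, on which $s_1<s_2<s_3<s_4$.

Suppose that on $\mathcal U$, the indifference ratio of each triple in $\{1,2,3,4\}$ depends only on the entries within that triple. Write $d_{ij}=s_j-s_i$. Then

$$\rho=\frac{d_{12}}{d_{14}}\cdot\frac{d_{14}}{d_{13}},\qquad\frac\rho{1-\rho}=\frac{d_{12}}{d_{24}}\cdot\frac{d_{24}}{d_{23}},\qquad\frac1{1-\rho}=\frac{d_{13}}{d_{34}}\cdot\frac{d_{34}}{d_{23}}.$$

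Each factor on the right is determined by a triple containing arm 4. The three identities show, in order, that $\rho$ does not depend on $P_{23}$, on $P_{13}$, or on $P_{12}$. By assumption it depends on no other entry. So it is constant on $\mathcal U$, a contradiction.

Therefore two matrices in $\mathcal U$ agree on some triple but give it different indifference ratios. Apply Lemma A.5 to the segment between them. ∎

**The egalitarian example.** Take the linear link with $B=3/4$, so that the Condorcet score is $s=1+r$. For $x=\pm\varepsilon$ with $\varepsilon\le0.1$, give the two users the scores

$$(0.7+x,\ 0.9+x,\ 1)\qquad\text{and}\qquad(1,\ 0.8,\ 0.4).$$

Use $\min\{u_1,u_2\}=\frac12(u_1+u_2-|u_1-u_2|)$. A lottery over arms 1 and 2 equalizes the utilities, so the optimal value is $(1.7+x)/2$, and

$$\mathrm{gap}_x(\pi)=\tfrac12\big((0.3+x)\pi(3)+|u_1(\pi)-u_2(\pi)|\big).$$

Each gap is at least $\pi(3)/10$. The two gaps sum to at least $0.3\,\pi(3)+\varepsilon(1-\pi(3))\ge\varepsilon$. Only duels involving arm 3 distinguish the instances.

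Apply Lemma A.3 with $x=-\varepsilon$ as instance $0$, and with

$$S=\{1,2\},\qquad\chi=\mathbf 1\{\mathrm{gap}_{-\varepsilon}\ge\varepsilon/2\},\qquad\xi=\varepsilon/4,\qquad\zeta=0.$$

Taking $\varepsilon=T^{-1/3}/10$ gives regret $\Omega(T^{2/3})$. ∎
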